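\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\adf}{\overline{\mathrm{df}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Partial Least Squares Has More Degrees of Freedom\\ Than Components for Isotropic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
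Partial least squares (PLS), or conjugate gradient regression stopped after $m$ steps, chooses its $m$ regressors by looking at the response. A conjecture going back to \citet{martens1989} and \citet{frank1993} says that it therefore uses at least $m$ degrees of freedom. \citet{kramer2011} proved this for $m=1$ under a spectral condition, and \citet{foschi2025} showed that it cannot hold without qualification. We prove that the conjecture is true once the direction of the coefficient vector is averaged out. This holds for every design, number of components, noise level and signal strength. If $\lambda_1\ge\dots\ge\lambda_r$ are the nonzero eigenvalues of the Gram matrix, the averaged degrees of freedom are at least $m+(\lambda_{m+1}+\dots+\lambda_r)/\lambda_m$, are nondecreasing in $m$, and never exceed $r$. Consequently, under an isotropic Gaussian design of any size, the conjecture holds for every fixed coefficient vector. For such designs we also compute the degrees of freedom and the risk of PLS exactly in the proportional limit.
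\end{abstract}

\section{Introduction}

Partial least squares is a standard method for regression with many correlated features, in both its linear and its kernel form \citep{wold1984,rosipal2001}. Its fit with $m$ components coincides with the $m$-th conjugate gradient iterate for the least squares problem \citep{wold1984,helland1988}. It is therefore also a basic example of regularization by stopping an adaptive optimizer early. To decide when to stop, one needs to know by how much the training error understates the prediction error. This gap is measured by the degrees of freedom of the fit \citep{efron2004}.

A projection onto a fixed $m$-dimensional subspace has exactly $m$ degrees of freedom. PLS projects onto an $m$-dimensional subspace chosen to correlate with the response, so one expects it to use more. \citet{kramer2007} and \citet{kramer2011} studied this conjecture, which goes back to \citet{martens1989} and \citet{frank1993}. They derived an unbiased estimate of the degrees of freedom and supported the conjecture with experiments. \citet{kramer2011} also proved it for one component, provided that the largest eigenvalue of the Gram matrix is at most half of the trace. For a response that is pure noise, it follows from an inequality of \citet{dejong1993}. More recently, \citet{foschi2025} showed that the unqualified conjecture is false. In fact, a signal aligned with particular eigenvectors of the design can make the degrees of freedom negative (see Section~\ref{sec:examples}).

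These counterexamples leave open whether the conjecture describes a signal that has no special relation to the design. That is the setting in which \citet{frank1993} compared regression methods: all directions of the coefficient vector are equally likely. It also covers every fixed coefficient vector under an isotropic Gaussian design. We therefore ask: \emph{does PLS with $m$ components use at least $m$ degrees of freedom when the direction of the signal is uniformly random?} The bad directions cannot simply be neglected, because their negative contribution is unbounded over designs. We show that the answer is nevertheless yes, with no assumption on the design.

Our contributions are the following.
\begin{itemize}[leftmargin=*,nosep]
\item We prove the conjecture on average over every sphere of coefficient vectors, with an explicit lower bound that is sharp to first order. To our knowledge, this is the first general lower bound of the conjectured form that allows both more than one component and a nonzero signal. We also prove that the averaged degrees of freedom are nondecreasing in $m$ and at most the rank. All three statements fail for individual coefficient vectors.
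\item We deduce the conjecture for every fixed coefficient vector under rotation-invariant random designs, at all finite sample sizes and dimensions. For Gaussian designs, we give closed forms for the limiting degrees of freedom and risk.
\item The proof adds the eigendirections of the design one at a time and tracks the residual polynomial of PLS. Under a Gaussian prior, each step produces a completely monotone function of the prior precision. Inverting a Laplace transform then gives the inequality on each sphere separately.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

This section defines the estimator and its degrees of freedom, and rewrites both in spectral coordinates.

\subsection{Partial Least Squares and Its Degrees of Freedom}

\noindent\textbf{Model.}
Let $X\in\R^{n\times d}$ have rank $r\ge1$, and let
\[
 y=X\beta+\xi,\qquad \xi\sim N(0,\sigma^2I_n),\qquad \sigma>0.
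\]
The Gram matrix $K=XX^\top$ has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, which need not be distinct. The PLS fit $\hat y_m$ with $m\ge1$ components is the orthogonal projection of $y$ onto $\spn\{Ky,K^2y,\dots,K^my\}$ \citep{helland1988}.

\noindent\textbf{Degrees of freedom.}
As in \citet{efron2004} and \citet{kramer2011}, set
\[
 \df_m(\beta):=\frac1{\sigma^2}\sum_{i=1}^n\operatorname{Cov}\bigl((\hat y_m)_i,y_i\bigr)=\frac1{\sigma^2}\E\ip{\xi}{\hat y_m}.
\]
Expanding a square shows how this quantity links the risk to the training error:
\begin{equation}
 \E\|\hat y_m-X\beta\|^2=\E\|y-\hat y_m\|^2-n\sigma^2+2\sigma^2\df_m(\beta).
 \label{eq:cp}
\end{equation}
For $\rho\ge0$, let $\adf_m(\rho)$ be the average of $\df_m(\beta)$ over the uniform distribution on $\{\beta\in\R^d:\|\beta\|=\rho\}$. We fit no intercept. When the columns of $X$ are centered, an intercept adds exactly one degree of freedom.

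\subsection{Residual Polynomials}

\noindent\textbf{Spectral coordinates.}
Let $X=\sum_{j\le r}\sqrt{\lambda_j}\,u_jv_j^\top$ be a singular value decomposition. From now on we write $y_j=\ip{u_j}{y}$, $\xi_j=\ip{u_j}{\xi}$ and $\beta_j=\ip{v_j}{\beta}$, so that
\[
 y_j=\sqrt{\lambda_j}\,\beta_j+\xi_j,\qquad 1\le j\le r.
\]
The fit depends only on these coordinates and lies in the span of the $u_j$. We therefore regard $y$, $\xi$ and $\hat y_m$ as vectors in $\R^r$. Since $\|\hat y_m\|\le\|y\|$, writing $\df_m(\beta)$ as an integral against the Gaussian density of $y$ shows that it is continuous in $\beta$. The same bound gives $|\df_m(\beta)|\le r+\sqrt r\,\|X\beta\|/\sigma$.

\noindent\textbf{Polynomial form of the fit.}
Let $\cV_m=\spn\{\lambda,\lambda^2,\dots,\lambda^m\}$. The $j$-th coordinate of $\hat y_m$ is $(1-R(\lambda_j))y_j$, where the \emph{residual polynomial} $R$ minimizes $\sum_jy_j^2R(\lambda_j)^2$ over $1+\cV_m$. We will compare $R$ with polynomials that do not depend on the response. For $S\subseteq\{1,\dots,r\}$, let
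\[
 Q_S(\lambda):=\prod_{i\in S}\Bigl(1-\frac{\lambda}{\lambda_i}\Bigr),\qquad Q_m:=Q_{\{1,\dots,m\}}.
\]
Then $Q_m(\lambda_j)=0$ for $j\le m$, and $0\le Q_m(\lambda_j)\le1-\lambda_j/\lambda_m$ for $j>m$. Hence
\begin{equation}
 D_m:=\sum_{j=1}^r\bigl(1-Q_m(\lambda_j)\bigr)\ \ge\ m+\frac{\lambda_{m+1}+\dots+\lambda_r}{\lambda_m}.
 \label{eq:Dm}
\end{equation}

\section{Main Result}
\label{sec:main}

Our main theorem shows that $D_m$ is a lower bound on every sphere.

\begin{theorem}
\label{thm:main}
For every design $X$ of rank $r$, every $\sigma>0$, every $\rho\ge0$ and every $1\le m\le r$,
\[
 D_m\ \le\ \adf_m(\rho)\ \le\ \adf_{m+1}(\rho)\ \le\ r.
\]
In particular, $\adf_m(\rho)>m$ whenever $m<r$.
\end{theorem}

Every rotation-invariant prior on $\beta$ is a mixture of uniform distributions on spheres. The same inequalities therefore hold under every such prior with $\E\|\beta\|<\infty$. This includes kernel PLS when the regression function is a Gaussian process whose covariance is a multiple of the kernel. By \eqref{eq:cp}, a $C_p$ criterion that charges PLS for only $m$ parameters underestimates the average risk by at least $2\sigma^2(D_m-m)$.

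For $m=1$ we have $D_1=\tr(K)/\lambda_1$. This is the value obtained by \citet{kramer2011}. Their bound holds for each $\beta$ but requires $\lambda_1\le\tr(K)/2$. For larger $m$, the bound can grow faster than linearly. Suppose that $\lambda_j=j^{-\alpha}$ with $\alpha>0$. Then $Q_m(\lambda_j)\le\exp(-j^{-\alpha}\sum_{i\le m}i^\alpha)$, which is at most $e^{-1/(1+\alpha)}$ for $j\le m^{1+1/\alpha}$. Thus
\[
 \adf_m(\rho)\ge\bigl(1-e^{-1/(1+\alpha)}\bigr)\min\bigl\{r,\lfloor m^{1+1/\alpha}\rfloor\bigr\}.
\]

The randomness of the direction can also come from the design, in which case no prior is needed. We write $\df_m(\beta;X)$ to display the dependence on $X$.

\begin{corollary}
\label{cor:random}
Let $X$ be random and independent of $\xi$, with $\E\|X\|<\infty$ and with rank $r$ almost surely. Suppose that $XO$ has the same law as $X$ for every orthogonal $O\in\R^{d\times d}$. Then, for every fixed $\beta\in\R^d$ and every $1\le m<r$,
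\[
 m<\E D_m\le\E\,\df_m(\beta;X)\le\E\,\df_{m+1}(\beta;X)\le r.
\]
This applies to designs with i.i.d.\ centered Gaussian entries, for all $n$ and $d$.
\end{corollary}

For large Gaussian designs the degrees of freedom can be computed exactly. Let $U_k$ be the Chebyshev polynomial of the second kind of degree $k$.

\begin{theorem}
\label{thm:mp}
Let $X$ have i.i.d.\ $N(0,1/\max\{n,d\})$ entries, so that $r=\min\{n,d\}$. Fix $m$ and $\sigma$. Suppose that $n,d\to\infty$ with $r/\max\{n,d\}\to\gamma\in(0,1]$, and that $\beta$ is deterministic with $\|\beta\|^2/d\to\tau^2\in(0,\infty)$. Put
\[
 s=\frac{\sigma^2}{\tau^2},\qquad
 P_k(\lambda)=U_k\Bigl(\frac{1+\gamma-\lambda}{2\sqrt\gamma}\Bigr),\qquad
 N_m=\sum_{k=0}^mP_k(0)P_k(-s).
\]
Then
\[
 \frac{\E\,\df_m(\beta;X)}{r}\to\delta_m:=1-\frac1{N_m}\sum_{k=0}^m\gamma^{k/2}P_k(-s),
 \qquad
 \frac{\E\|\hat y_m-X\beta\|^2}{r}\to\sigma^2\delta_m+\frac{\tau^2}{N_m}.
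\]
\end{theorem}

For instance, $\delta_1=\bigl(1+\gamma+\frac{\gamma}{1+\gamma+s}\bigr)^{-1}\ge2/5$. In this regime, the first component alone uses at least two fifths of the degrees of freedom of ordinary least squares.

\section{Proof sketch}
\label{sec:sketch}

We derive Theorem~\ref{thm:main} from four lemmas, whose proofs are in Appendices~\ref{app:reduction} and~\ref{app:positivity}. Multiplying $y$ by a positive constant multiplies $\hat y_m$ by the same constant, so we may take $\sigma=1$.

\noindent\textbf{From spheres to Gaussian priors.}
The coordinates of $y$ are dependent when $\beta$ is uniform on a sphere. They are independent when $\beta\sim N(0,s^{-1}I_d)$, and we write $\E_s$ for the expectation under this prior. An inequality for every $s>0$ would not imply one for every radius, so we prove a stronger property.

A smooth function $f$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^if^{(i)}\ge0$ for all $i\ge0$. Let $\cM$ be the set of these functions. It is closed under sums, products and mixtures (Lemma~\ref{lem:cm}).

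\begin{lemma}
\label{lem:laplace}
Let $F:\R^d\to\R$ be continuous with at most linear growth. If $s\mapsto s^{-d/2}\E_sF(\beta)$ belongs to $\cM$, then $F$ has a nonnegative average over every sphere centered at the origin.
\end{lemma}

\noindent\textbf{Adding one eigendirection at a time.}
We next split the degrees of freedom into contributions from the individual eigendirections. Let $q_k$ be the number of distinct values among $\lambda_1,\dots,\lambda_k$. Fix $2\le k\le r$, and put
\[
 \ell=k-1,\qquad x=\lambda_k,\qquad \varphi_s(\lambda)=\frac1{s+\lambda}.
\]
Let $\omega$ be uniform on the unit sphere of $\R^\ell$, let $Z\sim\chi^2_\ell$ and $g\sim N(0,1)$, and let these three be independent. Their joint law does not involve $s$. Define
\[
 \mu=\sum_{j\le\ell}\omega_j^2\delta_{\lambda_j},\qquad
 G(s)=\sum_{j\le\ell}\frac{\omega_j^2}{s+\lambda_j},\qquad
 A(s)=G(s)^{-\ell/2}\prod_{j\le\ell}(s+\lambda_j)^{-1/2}.
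\]
Almost surely $\mu$ has $q_\ell$ atoms, all in $[x,\infty)$. Let $p_1,\dots,p_{q_\ell}$ be the polynomials obtained by orthonormalizing $\lambda,\lambda^2,\dots,\lambda^{q_\ell}$ in $L^2(\mu)$. For $0\le i\le q_\ell$, let $\Pi_if=\sum_{t\le i}\ip{f}{p_t}_\mu\,p_t$. This is a polynomial, so it can be evaluated at $x$ even if $x$ is not an atom of $\mu$. Finally, define
\begin{equation}
\begin{gathered}
 a_i(s)=\Bigl(1+\frac{g^2}{Z}(s+x)G(s)\sum_{t\le i}p_t(x)^2\Bigr)^{-1},\\
 b_i=1-(\Pi_i1)(x),\qquad
 W_i(s)=1-(s+x)(\Pi_i\varphi_s)(x).
\end{gathered}
\label{eq:factors}
\end{equation}
All three equal $1$ when $i=0$. We suppress the dependence of these objects on $k$.

\begin{lemma}
\label{lem:decomp}
For every $m\ge1$ and $s>0$,
\[
 \E_s\,\df_m(\beta)=r-\sum_{k=1}^re_{k,m}(s),\qquad
 e_{k,m}(s):=
 \begin{cases}
 0,&q_k\le m,\\
 \E\bigl[g^2A(s)\,a_m(s)\,b_m\,W_m(s)\bigr],&q_k>m.
 \end{cases}
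\]
Moreover, $\E[g^2A(s)]=1$ for every $k\ge2$.
\end{lemma}

If $q_k>m$, then $k\ge2$ and $q_\ell\ge m$, so the second case is well defined.

\noindent\textbf{Positivity of the factors.}
The residual polynomial of PLS oscillates on the spectrum, which is why the degrees of freedom are hard to bound directly. In \eqref{eq:factors}, however, the polynomials are evaluated only at $x$, which is no larger than any atom of $\mu$. There their signs can be controlled. Let
\[
 \cC:=\{s\mapsto(s+x)f(s):f\in\cM\}.
\]
This set is closed under sums and under multiplication by elements of $\cM$. It contains $\cM$, because $1/(s+x)\in\cM$.

\begin{lemma}
\label{lem:factors}
Almost surely, the following hold for all $1\le i\le q_\ell$.
\begin{enumerate}[label=(\roman*),nosep]
\item $a_i\in\cM$, $W_i\in\cM$ and $0\le b_i\le Q_i(x)$.
\item $a_{i-1}-a_i\in\cC$, $W_{i-1}-W_i\in\cC$ and $b_{i-1}\ge b_i$.
\end{enumerate}
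\end{lemma}

The differences in (ii) need not be completely monotone, because of the factor $s+x$. The weight $s^{-d/2}A(s)$ absorbs this factor. The only property of the dimension that this requires is $d\ge k$.

\begin{lemma}
\label{lem:weight}
The function $s\mapsto s^{-d/2}(s+x)A(s)$ belongs to $\cM$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ with $q_k>m$, and let $T_m=a_mb_mW_m$. Lemma~\ref{lem:factors}(i) gives $T_m\in\cM\subseteq\cC$. Summing part (ii) over $i\le m$ gives $1-a_m\in\cC$ and $1-W_m\in\cC$. Therefore
\[
 Q_m(x)-T_m=\bigl(Q_m(x)-b_m\bigr)+b_m(1-a_m)+a_mb_m(1-W_m)\in\cC.
\]
In particular, $0\le T_m\le Q_m(x)\le1$. If $q_k>m+1$, then also
\[
 T_m-T_{m+1}=(a_m-a_{m+1})b_mW_m+a_{m+1}(b_m-b_{m+1})W_m+a_{m+1}b_{m+1}(W_m-W_{m+1})\in\cC.
\]
By Lemma~\ref{lem:weight}, multiplying an element of $\cC$ by $g^2s^{-d/2}A(s)$ gives an element of $\cM$. We now take expectations, which are finite because $\E[g^2A(s)]=1$. It follows that
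\begin{equation}
 s^{-d/2}\bigl(Q_m(\lambda_k)-e_{k,m}\bigr),\qquad
 s^{-d/2}\bigl(e_{k,m}-e_{k,m+1}\bigr),\qquad
 s^{-d/2}e_{k,m}
 \label{eq:three}
\end{equation}
all belong to $\cM$. When $q_k=m+1$, the second function equals the third. When $q_k\le m$, the three functions are $Q_m(\lambda_k)s^{-d/2}$, $0$ and $0$, which also belong to $\cM$.

Sum \eqref{eq:three} over $k$. By Lemma~\ref{lem:decomp} and \eqref{eq:Dm}, the three sums are $s^{-d/2}\E_sF(\beta)$ for
\[
 F=\df_m-D_m,\qquad F=\df_{m+1}-\df_m,\qquad F=r-\df_m.
\]
Lemma~\ref{lem:laplace} gives $D_m\le\adf_m(\rho)\le\adf_{m+1}(\rho)$ and $\adf_m(\rho)\le r$ for all $1\le m\le r$. Finally, $\hat y_{r+1}$ is the ordinary least squares fit, so $\df_{r+1}=r$.
\end{proof}

\section{Examples}
\label{sec:examples}

Two examples show that the averaging in Theorem~\ref{thm:main} is necessary and that its lower bound is sharp. Both are proved in Appendix~\ref{app:examples}. The first is a version of the extreme cases identified by \citet{foschi2025}, stated for the expected degrees of freedom.

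\begin{proposition}
\label{prop:fixed}
Let $S\subseteq\{1,\dots,r\}$ consist of $m$ indices with distinct eigenvalues, and let $\beta^{(t)}=t\sum_{j\in S}v_j$. Then
\[
 \lim_{t\to\infty}\df_m(\beta^{(t)})=\sum_{j=1}^r\bigl(1-Q_S(\lambda_j)\bigr).
\]
\end{proposition}

Take the spectrum $(6,2,1)$ and $m=2$. The choice $S=\{2,3\}$ gives the limit $-7$, although every spherical average is at least $D_2=31/12$. The choice $S=\{1,3\}$ gives $11/3$, which exceeds $\df_3=r=3$. So each of the three inequalities in Theorem~\ref{thm:main} fails for some individual $\beta$. Replacing $6$ by a large number sends the first limit to $-\infty$.

The proposition also gives $D_m$ a meaning. When the top $m$ eigenvalues are distinct, it is the limiting cost of a strong signal spread over the top $m$ principal directions. The next result shows that a random direction can cost essentially as little.

\begin{proposition}
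\label{prop:sharp}
Fix $\lambda_1>\dots>\lambda_m>0$, let $r=m+1$, and let $\lambda_r=x\to0$. Then
\[
 D_m-m=x\sum_{i\le m}\lambda_i^{-1}+O(x^2),\qquad
 0\le\inf_{\rho\ge0}\adf_m(\rho)-D_m=O(x^{3/2}).
\]
\end{proposition}

Thus $m$ is the best lower bound that does not depend on the design, even among designs of rank greater than $m$. The excess $D_m-m$ cannot be multiplied by any constant larger than one.

\section{Conclusion}

We proved that PLS with $m$ components uses at least $m$ degrees of freedom whenever the direction of the signal is uniformly random relative to the design. In this setting the degrees of freedom behave as a measure of complexity should: they exceed the number of components, increase with it, and stop at the rank. The result is nonasymptotic and holds for all designs.

Our bounds concern averages. They do not say what fraction of directions satisfy the conjecture for a given design, and they use the Gaussian law of the noise. It would be interesting to determine that fraction, to treat PLS with several responses, and to decide whether $\adf_m(\rho)$ always decreases with the signal strength $\rho$.

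\appendix

\section{Related Works}

\noindent\textbf{Degrees of freedom of adaptive estimators.}
\citet{efron2004} reviews covariance penalties. \citet{zou2007} compute the degrees of freedom of the lasso, and \citet{tibshirani2015} studies the extra cost of searching for a model. \citet{kaufman2014} and \citet{janson2015} show that degrees of freedom need not be monotone along a regularization path, and the latter show that they can exceed the ambient dimension. The works closest to ours are \citet{kramer2007}, \citet{kramer2011} and \citet{foschi2025}, discussed in the introduction. \citet{dejong1993} proves that PLS fits at least as closely as principal component regression. At $\beta=0$ we have $\df_m=\E\|\hat y_m\|^2/\sigma^2$, so his inequality gives $\df_m(0)\ge m$.

\noindent\textbf{Polynomial structure and risk of PLS.}
\citet{lingjaerde2000} and \citet{butler2000} describe the oscillation of the PLS shrinkage factors. \citet{blazere2014} use orthogonal polynomials to write the residual polynomial as a convex combination of the $Q_S$, and \citet{foschi2025} develops the geometry of this representation. We use the same representation in Lemma~\ref{lem:factors}(i), and apply it to the function $\varphi_s$ as well. Convergence rates for PLS and conjugate gradient regression are given by \citet{blanchard2010}, \citet{cook2019} and \citet{hucker2025}.

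\noindent\textbf{Krylov methods on random matrices.}
\citet{pedregosa2020} derive average-case optimal momentum methods from the orthogonal polynomials of the Marchenko--Pastur law. \citet{ding2022} and \citet{paquette2023} show that the errors of conjugate gradients on large sample covariance matrices concentrate. \citet{lu2026} study estimators in the Krylov space of PLS that are fitted to target the risk. The proof of Theorem~\ref{thm:mp} follows the usual route in this literature, through convergence of moments and classical orthogonal polynomials. Theorem~\ref{thm:main} uses no concentration.

\section{Proof of the reduction to one eigendirection}
\label{app:reduction}

\subsection{Proof of Lemma~\ref{lem:laplace}}

Let $\bar F(\rho)$ be the average of $F$ over the sphere of radius $\rho$. It is continuous and has at most linear growth. Under $\E_s$, the variable $\|\beta\|^2/2$ has the Gamma law with shape $d/2$ and rate $s$, and the direction of $\beta$ is uniform and independent of it. Hence
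\[
 s^{-d/2}\E_sF(\beta)=\frac1{\Gamma(d/2)}\int_0^\infty e^{-su}\,u^{d/2-1}\bar F(\sqrt{2u})\dd u .
\]
By Lemma~\ref{lem:bernstein}, the left side is the Laplace transform of a nonnegative measure. By uniqueness of the Laplace transform, $\bar F\ge0$ almost everywhere. Continuity extends this to every $\rho\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:decomp}}

\noindent\textbf{(i) A telescoping sum.}
Under $\E_s$, the pairs $(\xi_j,y_j)$ are independent and jointly Gaussian, with
\[
 \E_sy_j^2=\frac{s+\lambda_j}{s},\qquad \E_s[\xi_jy_j]=1,\qquad \E_s[\xi_j\mid y]=s\,\varphi_s(\lambda_j)\,y_j.
\]
Almost surely every $y_j$ is nonzero. For $1\le k\le r$, let $\mu_k=\sum_{j\le k}y_j^2\delta_{\lambda_j}$, and let $R_k$ minimize $\int R^2\dd\mu_k$ over $1+\cV_m$. The values of $R_k$ on the atoms of $\mu_k$ are unique. Put
\[
 J_0=0,\qquad J_k=\int\varphi_sR_k\dd\mu_k .
\]
Since $\int R_k^2\dd\mu_k\le\|y\|^2$, Cauchy--Schwarz gives $|J_k|\le\|y\|^2/s$, so $J_k$ is integrable. The polynomial $R_r$ is the residual polynomial of PLS. Therefore
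\begin{equation}
 r-\E_s\,\df_m(\beta)=\E_s\sum_{j\le r}\xi_jy_jR_r(\lambda_j)=s\,\E_sJ_r=\sum_{k=1}^rs\,\E_s[J_k-J_{k-1}].
 \label{eq:telescope}
\end{equation}
If $q_k\le m$, some polynomial in $1+\cV_m$ vanishes on all atoms of $\mu_k$. Then $J_k=J_{k-1}=0$, and the $k$-th term is zero.

\noindent\textbf{(ii) A rank-one update.}
Suppose that $q_k>m$, and recall that $\ell=k-1$ and $x=\lambda_k$. The measure $\mu_\ell$ has at least $m$ atoms, all positive, so it defines an inner product on $\cV_m$. Let $\Pi$ be the orthogonal projection onto $\cV_m$ in $L^2(\mu_\ell)$. Then $R_\ell=1-\Pi1$. Let $h\in\cV_m$ represent evaluation at $x$, so that
\[
 \int fh\dd\mu_\ell=(\Pi f)(x)\qquad\text{for every function }f.
\]
For any orthonormal basis of $\cV_m$, the value $h(x)$ is the sum of the squares of the basis polynomials at $x$. Put
\[
 a=\frac1{1+y_k^2h(x)},\qquad b=R_\ell(x),\qquad W=1-(s+x)(\Pi\varphi_s)(x).
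\]
We claim that $R_k=R_\ell-ab\,y_k^2\,h$. Call the right side $\tilde R$. It lies in $1+\cV_m$, and $\tilde R(x)=b(1-ay_k^2h(x))=ab$. For every $v\in\cV_m$,
\[
 \int\tilde Rv\dd\mu_k=\int\tilde Rv\dd\mu_\ell+y_k^2\tilde R(x)v(x)=-ab\,y_k^2v(x)+ab\,y_k^2v(x)=0.
\]
These are the normal equations for $R_k$, which proves the claim. It follows that
\begin{equation}
 s(J_k-J_{k-1})=s\,ab\,y_k^2\bigl(\varphi_s(x)-(\Pi\varphi_s)(x)\bigr)=g^2\,abW,
 \qquad g:=y_k\sqrt{\frac{s}{s+x}}.
 \label{eq:increment}
\end{equation}
The variable $g$ is standard Gaussian and independent of $y'=(y_1,\dots,y_\ell)$.

\noindent\textbf{(iii) Polar coordinates.}
Let $\omega=y'/\|y'\|$ and $Z=s\|y'\|^2G(s)$. The density of $y'$ is
\[
 (2\pi)^{-\ell/2}s^{\ell/2}\prod_{j\le\ell}(s+\lambda_j)^{-1/2}\,e^{-Z/2}.
\]
For fixed $\omega$, changing the radial variable from $\|y'\|$ to $\sqrt Z$ multiplies the volume element by $(sG(s))^{-\ell/2}$. Hence $(\omega,Z)$ has density $A(s)$ with respect to the product of the uniform law and the $\chi^2_\ell$ law. In particular, $A(s)$ has mean one under the uniform law.

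Since $\mu_\ell=\|y'\|^2\mu$, we have $\Pi=\Pi_m$, and so $b=b_m$ and $W=W_m(s)$. The polynomials $p_t/\|y'\|$ are orthonormal in $L^2(\mu_\ell)$. Therefore
\[
 y_k^2h(x)=\frac{g^2(s+x)}{s\|y'\|^2}\sum_{t\le m}p_t(x)^2=\frac{g^2}{Z}(s+x)G(s)\sum_{t\le m}p_t(x)^2,
\]
which gives $a=a_m(s)$. Thus the expectation of \eqref{eq:increment} is $e_{k,m}(s)$, and \eqref{eq:telescope} completes the proof. \qed

\section{Proof of complete monotonicity}
\label{app:positivity}

We use the closure properties in Lemma~\ref{lem:cm} throughout this section.

\subsection{Proof of Lemma~\ref{lem:factors}}

\noindent\textbf{The factor $a_i$.}
Let $c_i=(g^2/Z)\sum_{t\le i}p_t(x)^2$. These numbers are nonnegative, nondecreasing in $i$, and independent of $s$. Since $\|\omega\|=1$ and $\lambda_j\ge x$ for $j\le\ell$, the function
\[
 H(s):=1-(s+x)G(s)=\sum_{j\le\ell}\omega_j^2\,\frac{\lambda_j-x}{s+\lambda_j}
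\]
belongs to $\cM$ and takes values in $[0,1)$. Consequently,
\[
 a_i=\frac1{1+c_i-c_iH}=\sum_{t\ge0}\frac{c_i^t}{(1+c_i)^{t+1}}H^t\in\cM,
 \qquad
 a_{i-1}-a_i=(s+x)(c_i-c_{i-1})\,G\,a_{i-1}a_i\in\cC.
\]

\noindent\textbf{Part (i) for $b_i$ and $W_i$.}
By Lemma~\ref{lem:jacobi}, $\Pi_i=\sum_S\pi_SI_S$. Here $S$ ranges over the $i$-element subsets of $\{1,\dots,\ell\}$ with distinct eigenvalues, and $I_Sf\in\cV_i$ interpolates $f$ at those eigenvalues. The weights $\pi_S$ are nonnegative, sum to one, and do not depend on $s$.

Fix such a set $S=\{j_1<\dots<j_i\}$. Then $1-I_S1=Q_S$. Since $x\le\lambda_{j_t}\le\lambda_t$ for each $t$, we have $0\le Q_S(x)\le Q_i(x)$. Averaging over $S$ gives $0\le b_i\le Q_i(x)$.

Next consider $1-(s+\lambda)(I_S\varphi_s)(\lambda)$ as a polynomial in $\lambda$. It has degree at most $i+1$, vanishes at $\lambda_j$ for $j\in S$, and equals $1$ at both $\lambda=0$ and $\lambda=-s$. It is therefore $Q_S(\lambda)(1+\lambda\,\eta_S(s))$, where
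\[
 \eta_S(s)=\frac1s\Bigl(1-\prod_{j\in S}\frac{\lambda_j}{s+\lambda_j}\Bigr)
 =\sum_{t=1}^i\frac1{s+\lambda_{j_t}}\prod_{t'<t}\frac{\lambda_{j_{t'}}}{s+\lambda_{j_{t'}}} .
\]
The second equality is a telescoping sum, and it shows that $\eta_S\in\cM$. Hence
\[
 W_i(s)=\sum_S\pi_SQ_S(x)\bigl(1+x\,\eta_S(s)\bigr)\in\cM.
\]

\noindent\textbf{Part (ii) for $b_i$ and $W_i$.}
Write $p_i(\lambda)=\lambda\,\tilde p(\lambda)$. Then $\tilde p$ is an orthogonal polynomial of degree $i-1$ for the measure $\lambda^2\mu(\mathrm d\lambda)$, which has at least $i$ atoms. Its zeros $\theta_1,\dots,\theta_{i-1}$ are therefore real and simple, and they lie in the convex hull of the atoms \citep[Section~3.3]{szego1975}. The sign of $p_i$ does not affect \eqref{eq:factors}. We choose it so that $\tilde p(\lambda)=c\prod_t(\theta_t-\lambda)$ with $c>0$. Then $p_i(x)\ge0$.

Fix $u\ge0$. The function $\psi(\lambda)=e^{-u\lambda}/\lambda$ is completely monotone. Let $L$ be the polynomial of degree at most $i-2$ that interpolates $\psi$ at the $\theta_t$, with $L=0$ if $i=1$. By the interpolation remainder formula, for each $\lambda>0$ there is a $\zeta>0$ with
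\[
 \psi(\lambda)-L(\lambda)=\frac{(-1)^{i-1}\psi^{(i-1)}(\zeta)}{(i-1)!}\prod_{t}(\theta_t-\lambda).
\]
Thus $(\psi-L)\tilde p\ge0$ on $(0,\infty)$. Since $\tilde p$ is orthogonal to $L$ under $\lambda^2\mu(\mathrm d\lambda)$,
\[
 \ip{e^{-u\lambda}}{p_i}_\mu=\int\psi\,\tilde p\,\lambda^2\dd\mu=\int(\psi-L)\,\tilde p\,\lambda^2\dd\mu\ \ge\ 0.
\]
Taking $u=0$ gives $b_{i-1}-b_i=\ip{1}{p_i}_\mu\,p_i(x)\ge0$. Using $\varphi_s(\lambda)=\int_0^\infty e^{-su}e^{-u\lambda}\dd u$ gives
\[
 W_{i-1}(s)-W_i(s)=(s+x)\,p_i(x)\int_0^\infty e^{-su}\ip{e^{-u\lambda}}{p_i}_\mu\dd u .
\]
The integral is the Laplace transform of a nonnegative function, so the difference belongs to $\cC$. \qed

\subsection{Proof of Lemma~\ref{lem:weight}}

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$, and let $\nu_1\ge\dots\ge\nu_{\ell-1}$ be the eigenvalues of the compression of $\Lambda$ to $\omega^\perp$. Cauchy's interlacing theorem gives $0<\nu_j\le\lambda_j$. Cramer's rule, in an orthonormal basis that starts with $\omega$, gives
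\[
 G(s)=\omega^\top(sI+\Lambda)^{-1}\omega=\frac{\prod_{j<\ell}(s+\nu_j)}{\prod_{j\le\ell}(s+\lambda_j)}.
\]
Set $\nu_\ell=0$. Substituting into the definition of $A$,
\[
 s^{-d/2}(s+x)A(s)
 =s^{-(d-\ell-1)/2}\cdot\frac{s+x}{s}\cdot
 \prod_{j\le\ell}\Bigl(\frac{s+\lambda_j}{s+\nu_j}\Bigr)^{(\ell-1)/2}\cdot
 \prod_{j<\ell}(s+\nu_j)^{-1/2}.
\]
We have $d\ge r\ge k=\ell+1$. Hence every factor belongs to $\cM$ by Lemma~\ref{lem:cm}(ii), and so does the product. \qed

\section{Proofs for random designs}

\subsection{Proof of Corollary~\ref{cor:random}}

The fit depends on the design only through $XX^\top$. Hence $\df_m(\beta;XO)=\df_m(O\beta;X)$ for every orthogonal $O$. Take $O$ Haar distributed and independent of $X$. The growth bound in Section~\ref{sec:prelim} and $\E\|X\|<\infty$ justify Fubini's theorem, which gives
\[
 \E\,\df_m(\beta;X)=\E\,\df_m(O\beta;X)=\E\,\adf_m(\|\beta\|;X).
\]
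Apply Theorem~\ref{thm:main} for each $X$, and use \eqref{eq:Dm}. \qed

\subsection{Proof of Theorem~\ref{thm:mp}}

Let $\nu$ be the Marchenko--Pastur law with density $\sqrt{4\gamma-(1+\gamma-\lambda)^2}/(2\pi\gamma\lambda)$ on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. We use the moment form of the Marchenko--Pastur theorem: for every polynomial $p$, the average $r^{-1}\sum_jp(\lambda_j)$ converges in probability to $\int p\dd\nu$. The moments of $\nu$ are polynomials in $\gamma$ \citep[Chapter~3]{bai2010}.

\noindent\textbf{(i) Convergence of the residual polynomial.}
By rotation invariance, we may take $(\beta_j)_{j\le r}$ to be the first $r$ coordinates of $\|\beta\|z/\|z\|$. Here $z\sim N(0,I_d)$, and $z$, $(\xi_j)$ and $(\lambda_j)$ are independent. We have $\|\beta\|^2/\|z\|^2\to\tau^2$ in probability. Chebyshev's inequality, applied conditionally on the eigenvalues, then shows that for every polynomial $p$,
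\begin{equation}
\begin{gathered}
 \frac1r\sum_jp(\lambda_j)\xi_j^2\to\sigma^2\int p\dd\nu,\qquad
 \frac1r\sum_jp(\lambda_j)\lambda_j\beta_j^2\to\tau^2\int\lambda p\dd\nu,\\
 \frac1r\sum_jp(\lambda_j)\sqrt{\lambda_j}\,\beta_j\xi_j\to0
\end{gathered}
\label{eq:lln}
\end{equation}
in probability. So the moments of $r^{-1}\sum_jy_j^2\delta_{\lambda_j}$ converge to those of $\tau^2(s+\lambda)\nu(\mathrm d\lambda)$. The limiting Gram matrix of $\lambda,\dots,\lambda^m$ is nonsingular. Hence the coefficients of the residual polynomial converge in probability to those of the unique $R\in1+\cV_m$ satisfying
\begin{equation}
 \int R\,v\,(s+\lambda)\dd\nu=0\qquad\text{for all }v\in\cV_m.
 \label{eq:mp-normal}
\end{equation}
Using \eqref{eq:lln} again,
\[
 \frac{\ip{\xi}{\hat y_m}}{\sigma^2r}\to\int(1-R)\dd\nu,\qquad
 \frac{\|\hat y_m-X\beta\|^2}{r}\to\sigma^2\int(1-R)^2\dd\nu+\tau^2\int\lambda R^2\dd\nu .
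\]
Both left sides are bounded in absolute value by a constant times $r^{-1}(\sum_{j\le r}\xi_j^2+\|X\beta\|^2)$. This variable has a bounded second moment, because $\|X\beta\|^2/r$ has the law of $(\|\beta\|^2/d)\chi^2_n/n$. The expectations therefore converge to the same limits.

\noindent\textbf{(ii) Evaluation of the limits.}
The substitution $t=(1+\gamma-\lambda)/(2\sqrt\gamma)$ turns $\lambda\,\nu(\mathrm d\lambda)$ into $(2/\pi)\sqrt{1-t^2}\dd t$. Thus the $P_k$ are orthonormal for $\lambda\,\nu(\mathrm d\lambda)$. We have $N_m>0$, because $U_k>0$ on $[1,\infty)$. We claim that
\[
 R(\lambda)=\frac1{N_m}\sum_{k=0}^mP_k(-s)P_k(\lambda).
\]
This polynomial equals $1$ at zero. It satisfies $\int Rp\,\lambda\dd\nu=p(-s)/N_m$ for every $p$ of degree at most $m$. Taking $p=(s+\lambda)v/\lambda$ verifies \eqref{eq:mp-normal}. Taking $p=1$ gives $\int\lambda R\dd\nu=1/N_m$.

For $\gamma<1$, the generating function of the $U_k$ gives $1/\lambda=\sum_k\gamma^{k/2}P_k(\lambda)$, uniformly on the support of $\nu$. Hence $\int P_k\dd\nu=\gamma^{k/2}$. By continuity in $\gamma$, this also holds at $\gamma=1$. It follows that $\int(1-R)\dd\nu=\delta_m$.

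Finally, \eqref{eq:mp-normal} with $v=R-1$ gives $\int R^2(s+\lambda)\dd\nu=\int R\,(s+\lambda)\dd\nu$. Since $\sigma^2=s\tau^2$, the limiting risk equals
\[
 \sigma^2\Bigl(1-2\int R\dd\nu\Bigr)+\tau^2\int R\,(s+\lambda)\dd\nu=\sigma^2\delta_m+\frac{\tau^2}{N_m}.
\]
This proves the theorem. \qed

\section{Proofs for the examples}
\label{app:examples}

We again take $\sigma=1$.

\subsection{Proof of Proposition~\ref{prop:fixed}}

Fix $\xi$ and let $t\to\infty$. Then $y_j\to\infty$ for $j\in S$, and $y_j=\xi_j$ for $j\notin S$. Comparing the residual polynomial $R$ with $Q_S$ gives
\begin{equation}
 \sum_jy_j^2R(\lambda_j)^2\le\sum_{j\notin S}\xi_j^2Q_S(\lambda_j)^2\le C\|\xi\|^2,
 \label{eq:dominate}
\end{equation}
where $C$ depends only on the spectrum. Hence $R(\lambda_j)\to0$ for $j\in S$.

For $j\in S$, let $L_j\in\cV_m$ equal $1$ at $\lambda_j$ and $0$ at the other eigenvalues indexed by $S$. Then $R=Q_S+\sum_{j\in S}R(\lambda_j)L_j$, so $R\to Q_S$. The normal equation for $L_j$ reads
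\[
 y_j^2R(\lambda_j)=-\sum_{i\notin S}\xi_i^2R(\lambda_i)L_j(\lambda_i).
\]
Its right side stays bounded, so $y_jR(\lambda_j)\to0$ for $j\in S$. Therefore $\sum_j\xi_jy_jR(\lambda_j)\to\sum_j\xi_j^2Q_S(\lambda_j)$. By \eqref{eq:dominate}, the left side is at most $\sqrt C\|\xi\|^2$ in absolute value. Dominated convergence gives
\[
 r-\df_m(\beta^{(t)})=\E\sum_j\xi_jy_jR(\lambda_j)\to\sum_jQ_S(\lambda_j),
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The first claim follows from $D_m-m=1-Q_m(x)$. The lower bound in the second is Theorem~\ref{thm:main}. A Gaussian prior is a mixture of uniform distributions on spheres, so it suffices to show that $\E_s\,\df_m\le D_m+O(x^{3/2})$ for $s=x$.

Only $k=m+1$ contributes to \eqref{eq:telescope}. For this $k$, the projection $\Pi$ is interpolation at $\lambda_1,\dots,\lambda_m$. Let $L_1,\dots,L_m\in\cV_m$ be the corresponding Lagrange basis. These polynomials vanish at zero, so $L_j(x)=O(x)$. In the notation of \eqref{eq:increment},
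\[
 b=Q_m(x),\qquad 1-W=2x\sum_{j\le m}\frac{L_j(x)}{x+\lambda_j}=O(x^2),\qquad h(x)=\sum_{j\le m}\frac{L_j(x)^2}{y_j^2}.
\]
We have $y_k^2=2g^2$ and $y_j^2=g_j^2(x+\lambda_j)/x$ for $j\le m$, where $g,g_1,\dots,g_m$ are independent standard Gaussians. Thus, for a constant $C$ independent of $x$,
\[
 1-a\le\min\{1,y_k^2h(x)\}\le\sum_{j\le m}\min\{1,Cx^3g^2/g_j^2\}.
\]
The Gaussian density is less than $1/2$, so $\E\min\{1,\varepsilon^2/g_j^2\}\le2\varepsilon$ for every $\varepsilon>0$. Conditioning on $g$ gives $\E[g^2(1-a)]=O(x^{3/2})$. Since $a,b,W\in[0,1]$ by Lemma~\ref{lem:factors},
\[
 \E_s\,\df_m-D_m=b\,\E\bigl[g^2(1-aW)\bigr]\le\E\bigl[g^2(1-a)\bigr]+(1-W)=O(x^{3/2}).
\]
This completes the proof. \qed

\section{Supporting lemmas}

The first statement is the Hausdorff--Bernstein--Widder theorem \citep[Chapter~IV]{widder1941}.

\begin{lemma}
\label{lem:bernstein}
For $f:(0,\infty)\to\R$, the following are equivalent.
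\begin{enumerate}[label=(\alph*),nosep]
\item $f\in\cM$.
\item $\sum_{t=0}^i(-1)^t\binom it f(s+th)\ge0$ for all integers $i\ge0$ and all $s,h>0$.
\item $f(s)=\int_{[0,\infty)}e^{-su}\,\pi(\mathrm du)$ for a nonnegative measure $\pi$.
\end{enumerate}
The measure in (c) is unique.
\end{lemma}

\begin{lemma}
\label{lem:cm}
(i) The set $\cM$ is closed under nonnegative linear combinations, products and finite pointwise limits. If $f$ is a random element of $\cM$ and $\E f(s)<\infty$ for all $s>0$, then $\E f\in\cM$.

\noindent(ii) For $c\ge0$ and $0\le\alpha\le\alpha'$, the functions $(s+\alpha)^{-c}$ and $\bigl((s+\alpha')/(s+\alpha)\bigr)^c$ belong to $\cM$.
\end{lemma}

\begin{proof}
Closure under products follows from the Leibniz rule. The other operations in (i) preserve condition (b) of Lemma~\ref{lem:bernstein}. In (ii), the first function is checked by differentiation. The second equals $e^f$, where $f(s)=c\int_\alpha^{\alpha'}(s+u)^{-1}\dd u$ belongs to $\cM$. Expanding the exponential and using (i) shows that $e^f\in\cM$.
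\end{proof}

The last lemma is Jacobi's representation of a least squares fit as an average of interpolants; see \citet{bental1990}.

\begin{lemma}
\label{lem:jacobi}
Let $\mu=\sum_{j\le\ell}w_j\delta_{\lambda_j}$ with all $w_j,\lambda_j>0$, and suppose that $\mu$ has at least $i$ atoms. Then the projection onto $\cV_i$ in $L^2(\mu)$ is a convex combination of the interpolation operators $I_S$, over the $i$-element sets $S$ with distinct eigenvalues. The weights depend only on $i$ and on the $w_j$ and $\lambda_j$.
\end{lemma}

\begin{proof}
Let $V=(\lambda_j^t)_{j\le\ell,\,1\le t\le i}$ and $\Omega=\operatorname{diag}(w_j)$. Given $f$, let $V^{(t)}$ be $V$ with its $t$-th column replaced by $(f(\lambda_j))_j$. A subscript $S$ selects the rows in $S$. By Cramer's rule and the Cauchy--Binet formula, the coefficient of $\lambda^t$ in the projection of $f$ is
\[
 \frac{\det(V^\top\Omega V^{(t)})}{\det(V^\top\Omega V)}
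 =\frac{\sum_{|S|=i}\det(V_S)\det(V_S^{(t)})\prod_{j\in S}w_j}{\sum_{|S|=i}\det(V_S)^2\prod_{j\in S}w_j}.
\]
The determinant $\det(V_S)$ is nonzero exactly when the eigenvalues in $S$ are distinct. In that case $\det(V_S^{(t)})/\det(V_S)$ is the coefficient of $\lambda^t$ in $I_Sf$. The claim follows with weights proportional to $\det(V_S)^2\prod_{j\in S}w_j$.
\end{proof}

\end{document}
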